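# The Smallest Eigenvalue of the Empirical Fourier Matrix at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares form of the *Low Degree Learning Algorithm* fits the $K$ monomials of degree at most $d$ on $\{-1,+1\}^n$ by inverting an empirical estimate $\tilde Q$ of the Fourier coefficient matrix $Q$ of the distribution. We determine its limiting behavior with $K+m$ examples, for every fixed $m\ge0$, in two settings:

1. $d\le n^{1/12}$, the density with respect to the uniform distribution is at most $n^{o(1)}$, and it is at least $n^{-o(1)}$ outside $2^{\eta n}$ points, for a constant $\eta<1$.
2. $d$ is fixed, and the distribution is a bounded-degree Markov random field with conditional probabilities bounded away from zero and a bounded Poincaré constant.

In both settings the smallest eigenvalues of $Q^{-1}\tilde Q$ have the same limit law as for a Gaussian matrix. In particular, with exactly $K$ examples,
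$$\Pr\left[K^2\lambda_{\min}(Q^{-1}\tilde Q)\le x\right]\to 1-e^{-x/2-\sqrt x}.$$
These results follow from a universality theorem for nearly square matrices with independent isotropic rows. It assumes moment bounds and weak concentration of quadratic forms, and it needs no independence inside a row.

## 1 Introduction

The Low Degree Learning Algorithm of Linial, Mansour and Nisan [1] learns a function under the uniform distribution by estimating its low degree Fourier coefficients. Under a non-uniform distribution $D$ the monomials are no longer orthonormal. Their Gram matrix $Q$, whose entries are Fourier coefficients of the density of $D$, then has to be estimated and inverted.

Yamaguchi [2] analyzed the resulting least squares algorithm under the name GFAA. He showed that $O(K^6\epsilon^{-1}\mu^{-4}\ln(K/\delta))$ examples suffice for $K$ monomials if $\lambda_{\min}(Q)\ge\mu$. He also gave a lower bound on $\lambda_{\min}(Q)$ when at most $2^{\eta n}$ instances have small probability.

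That analysis takes so many examples that the empirical matrix $\tilde Q$ is close to $Q$. But $\tilde Q$ can be invertible as soon as the number $L$ of examples reaches $K$, and this value is called the *interpolation threshold*. In this paper we ask how small the smallest eigenvalue of $\tilde Q$ is at the threshold, and how large the error of the algorithm is there.

The question concerns the least singular value of the matrix whose rows list the monomials of the examples. For a square Gaussian matrix the limit law is due to Edelman [3]. Tao and Vu [4] proved that it holds for all matrices with independent, identically distributed, standardized entries having sufficiently many moments. In our matrix a row has about $n^d/d!$ entries and is determined by only $n$ bits.

For rows of this kind, the Marchenko–Pastur law for the bulk of the spectrum is known [5, 6]. It follows from concentration of quadratic forms [7], and it gives no information on individual small eigenvalues. Linear independence and conditioning of random tensors below the threshold were studied in [8, 9]. The closest earlier result is the recent theorem of Luh [10] on linear independence of uniformly random Boolean tensor powers at the threshold. To our knowledge, neither the order nor the law of the least singular value at the threshold was known for any $d\ge2$, even under the uniform distribution.

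We obtain both, in the two settings of the abstract (Theorems 3.4 and 3.6). The first setting includes the polylogarithmic degrees used in [1]. The second includes distributions that are neither close to uniform nor product, such as high temperature Ising models on bounded-degree graphs. We also obtain the limit law of the error. If the labels of a degree $d$ polynomial carry standard Gaussian noise, then the squared error with $K+m$ examples, divided by $K$, converges in law to $1/\chi^2_{m+1}$.

Both settings are derived from a general theorem on matrices with independent rows (Theorem 3.2). From Tao and Vu [4] we take the reduction to a small matrix by sampling columns of the inverse, and the idea of comparing the lengths of those columns. They then use the independence of the entries through a Berry–Esseen theorem. We instead expose the rows one at a time and follow the law of a fresh row projected onto the orthogonal complement of the exposed ones. The exposed rows themselves drive this law towards rotation invariance.

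Our results are asymptotic in $n$, with no rate of convergence, and they concern bounded $L-K$. Some condition beyond that of [2] is necessary. For example, an equal mixture of the uniform distribution and a point mass satisfies the condition of [2], but about half of its examples coincide.

Section 2 fixes notation and states the known facts we use. Section 3 proves the general theorem and applies it to the two settings. Section 4 lists remaining questions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(r)}$ are the operator, Frobenius and Schatten $r$-norms. For a random variable $\xi$, let $\|\xi\|_p=(\mathrm E|\xi|^p)^{1/p}$. Convergence in law is written $\Rightarrow$. A random vector $X$ is *isotropic* if $\mathrm E XX^{\mathrm T}=I$. Its mean need not be zero.

Let $U$ be the uniform distribution on $\{-1,+1\}^n$. Put $\chi_S(x)=\prod_{i\in S}x_i$, $\hat g(S)=\mathrm E_U[g\chi_S]$ and $\|g\|_D^2=\mathrm E_D[g^2]$.

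**Definition 2.1.** For $d\ge1$, let $\chi(x)=(\chi_S(x))_{|S|\le d}\in\mathbf R^K$, and let $\mathcal P$ be the span of these monomials. For independent instances $x^{(1)},\dots,x^{(L)}\sim D$, the *Fourier coefficient matrix* and the *empirical Fourier matrix* are
$$Q=\mathrm E_D[\chi\chi^{\mathrm T}],\qquad \tilde Q=\frac1L\sum_{j=1}^L\chi(x^{(j)})\chi(x^{(j)})^{\mathrm T}.$$
When $\tilde Q$ is invertible, GFAA outputs the unique $\tilde g\in\mathcal P$ with the least squared error on the examples.

**Definition 2.2.** For an $(s+m)\times s$ matrix $A$ of rank $s$, let $N(A)=(sA^{\mathrm T}A)^{-1}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s$. Put
$$\Lambda(A)=(\operatorname{tr}N(A);\ \lambda_1,\dots,\lambda_s,0,0,\dots)\in\mathbf R\times\ell^2 .$$
If the rank is smaller, put $\Lambda(A)=0$.

**Fact 2.3** (hypercontractivity; see [11, Chapter 9]). Under $U$, every $g$ satisfies $\sum_S\theta^{|S|}\hat g(S)^2\le\|g\|_{1+\theta}^2$ for $0\le\theta\le1$. If $g\in\mathcal P$ and $k\ge2$, then $\|g\|_k\le(k-1)^{d/2}\|g\|_2$.

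**Fact 2.4.** Let $G$ be an $(s+m)\times s$ matrix of independent standard Gaussians.

(a) ([3]) If $m=0$, then $\Pr[s\lambda_{\min}(G^{\mathrm T}G)\le x]\to1-e^{-x/2-\sqrt x}$ as $s\to\infty$, for every $x\ge0$.

(b) ([12, Theorem 3.2.11]) For a fixed $j\times s$ matrix $H$ of rank $j$, the matrix $(H(G^{\mathrm T}G)^{-1}H^{\mathrm T})^{-1}$ is Wishart with $m+j$ degrees of freedom and scale matrix $(HH^{\mathrm T})^{-1}$.

**Fact 2.5** ([13]). If $r\ge2$ and the matrices $\Theta_u$ form a martingale difference sequence, then
$$\Big(\mathrm E\Big\|\sum_u\Theta_u\Big\|_{(r)}^r\Big)^{2/r}\le(r-1)\sum_u\big(\mathrm E\|\Theta_u\|_{(r)}^r\big)^{2/r}.$$

## 3 Fourier Approximation at the Interpolation Threshold

Throughout this section $m\ge0$ is a fixed integer and $L=K+m$.

### 3.1 Least squares as a random matrix

Assume that $Q$ is invertible. For $x\sim D$, the vector
$$X=Q^{-1/2}\chi(x)\tag{1}$$
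is isotropic. Every $g\in\mathcal P$ can be written as $\langle w,X\rangle$ with $\|g\|_D=|w|$. Let $A$ be the $L\times K$ matrix whose rows are the vectors (1) of the examples. Then
$$A^{\mathrm T}A=L\,Q^{-1/2}\tilde QQ^{-1/2}.\tag{2}$$
So the eigenvalues $\lambda_j$ of $N(A)$ are the reciprocals of those of $KL\,Q^{-1}\tilde Q$. They control the error of the algorithm.

**Lemma 3.1.** Suppose that $\tilde Q$ is invertible and the labels are $g(x^{(j)})+e_j$ with $g\in\mathcal P$. Then $\|\tilde g-g\|_D^2\le K\lambda_1|e|^2$. If $e$ is a standard Gaussian vector independent of $A$, then, given $A$, the error $\|\tilde g-g\|_D^2$ has the law of $K\sum_j\lambda_j\gamma_j^2$, where the $\gamma_j$ are independent standard Gaussians.

*Proof.* We have $\|\tilde g-g\|_D=|(A^{\mathrm T}A)^{-1}A^{\mathrm T}e|$. The squared singular values of $(A^{\mathrm T}A)^{-1}A^{\mathrm T}$ are the numbers $K\lambda_j$. □

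### 3.2 Universality

In this subsection $X$ is any isotropic vector in $\mathbf R^K$, and we consider a sequence of such vectors with $K\to\infty$. For a square integrable function $\xi$ of $X$, put
$$M_\xi=\mathrm E\left[\xi\,(XX^{\mathrm T}-I)\right].$$

**Theorem 3.2.** There is a law $\nu_m$ on $\mathbf R\times\ell^2$, depending only on $m$, with the following property. Suppose that, as $K\to\infty$:

**(A1)** For each fixed $k$, $\ \sup_{|v|=1}\|\langle v,X\rangle\|_k\le K^{o(1)}$.

**(A2)** For some constant $0<b\le1/4$ and all $\xi$,
$$\|M_\xi\|_F^2\le K\left(\frac{\|\xi\|_1^2}{\ln^4K}+\frac{\|\xi\|_2^2}{K^b}\right).$$

**(A3)** For each fixed integer $r$, positive or negative, $\mathrm E(|X|^2/K)^r=O(1)$.

Let $A$ be the matrix whose rows $X_1,\dots,X_L$ are independent copies of $X$. Then $A$ has rank $K$ with probability $1-o(1)$, and $\Lambda(A)\Rightarrow\nu_m$.

By Cauchy–Schwarz, (A2) holds if $\operatorname{Var}(X^{\mathrm T}HX)\le K^{1-b}\|H\|_F^2$ for all $H$. In particular, standard Gaussian vectors satisfy the hypotheses, so $\nu_m$ is the Gaussian limit. The term with $\|\xi\|_1$ is what lets us treat growing degree.

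We first outline the proof. We expose $X_K,X_{K-1},\dots$ and follow their orthogonal complement $W_t$ as its dimension $t$ decreases. Claims 1–5 show that the projection of $X$ onto $W_t$ keeps satisfying versions of (A1) and (A2), while its moment tensors become rotation invariant. Claim 6 shows that the projected rows are not short, and Claim 7 that they are asymptotically Gaussian for bounded $t$. Claim 8 shows that no small set of columns dominates the inverse matrix, so that a bounded sample of columns approximates $\Lambda(A)$.

**The subspaces.** Let $W_K=\mathbf R^K$. Given $W_t$, let $\Pi_t$ be the orthogonal projection onto it, and put
$$Y_t=\Pi_tX_t,\qquad y_t=Y_t/|Y_t|,\qquad W_{t-1}=W_t\cap y_t^\perp .$$
If $Y_t=0$, choose a unit vector $y_t\in W_t$ by a fixed measurable rule. Thus $W_t$ has dimension $t$, is determined by $X_{t+1},\dots,X_K$, and is orthogonal to these rows.

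We write $\mathrm E_t$, $\Pr_t$ and $\operatorname{Var}_t$ for conditioning on these rows. Under this conditioning $Y_t$ is isotropic in $W_t$. Put $a=b/20$, $\omega_t=1/\ln^2t$, and
$$\kappa_k(t)=\sup_{v\in W_t,\ |v|=1}\|\langle v,X\rangle\|_k,\qquad \Phi_t(\xi)=\|\Pi_tM_\xi\Pi_t\|_F^2,$$
where $X$ is a fresh copy. We call $W_t$ *regular* if
$$\kappa_4(t)\le t^a\tag{3}$$
and
$$\Phi_t(\xi)\le4t\left(\omega_t^2\|\xi\|_1^2+t^{-b}\|\xi\|_2^2\right)\quad\text{for all }\xi.\tag{4}$$
Let $\mathcal R_t$ be the event that $W_u$ is regular for all $t<u\le K$.

**Conventions.** Constants $C$ may depend on fixed parameters such as $k,r,q,m$, but never on $t$ or $K$. We always take $K$ sufficiently large in terms of those parameters. Let $t_0$ be a sufficiently large constant depending on $b$. In Claims 1–4 we assume $t_0\le t\le K$.

Events indexed by $t\le K$ are *negligible* if, for every fixed $q$, their probability is at most $Ct^{-q}$. Bounded values of $t$ do not affect this notion. If events $\mathcal E_t$ are negligible, so are the unions $\bigcup_{u\ge t}\mathcal E_u$.

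Since $\sum_u\omega_u/u<\infty$, for every fixed real $\gamma$ we have
$$\prod_{u=t+1}^K\exp\left(-\frac{\gamma-C\omega_u}{u}\right)\le C'\left(\frac tK\right)^{\gamma}.\tag{5}$$

Let $\mathcal B_t$ be the event $\big||Y_t|^2/t-1\big|>3\omega_t$, and put
$$\tilde y_t=\frac{Y_t\,\mathbf 1_{\mathcal B_t^c}}{\sqrt{t(1+3\omega_t)}} .$$
Then $\tilde y_t\tilde y_t^{\mathrm T}\preceq y_ty_t^{\mathrm T}$.

**Claim 1.** If $W_t$ is regular, then for every matrix $H$ and every unit $v\in W_t$,
$$\operatorname{Var}_t(Y_t^{\mathrm T}HY_t)\le8t\omega_t^2\|H\|_F^2,\tag{6}$$
$$\Pr\nolimits_t[\mathcal B_t]\le t^{-b/2},\qquad \mathrm E_t\left[\langle v,Y_t\rangle^2\mathbf 1_{\mathcal B_t}\right]\le t^{-3a},\tag{7}$$
$$\mathrm E_t\left[\tilde y_t\tilde y_t^{\mathrm T}\right]\succeq\frac{1-4\omega_t}{t}\,\Pi_t .\tag{8}$$

*Proof.* Let $\xi=Y_t^{\mathrm T}HY_t-\operatorname{tr}(\Pi_tH)$, regarded as a function of $X_t$. By (4),
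$$\|\xi\|_2^2=\langle H,\Pi_tM_\xi\Pi_t\rangle\le\|H\|_F\sqrt{8t}\,\omega_t\|\xi\|_2 .$$
This gives (6).

Next suppose $p=\Pr_t[\mathcal B_t]>0$, and take $\xi=\operatorname{sign}(|Y_t|^2-t)\mathbf 1_{\mathcal B_t}/p$. Then
$$3\omega_tt\le\operatorname{tr}(\Pi_tM_\xi)\le\sqrt{t\,\Phi_t(\xi)} .$$
By (4), $9\omega_t^2\le4\omega_t^2+4t^{-b}/p$. Hence $p\le t^{-b}/\omega_t^2\le t^{-b/2}$. By Cauchy–Schwarz and (3), the expectation in (7) is at most $t^{2a-b/4}=t^{-3a}$.

Finally, by isotropy,
$$\mathrm E_t\langle v,\tilde y_t\rangle^2\ge\frac{1-t^{-3a}}{t(1+3\omega_t)}\ge\frac{1-4\omega_t}{t}.\qquad\square$$

**Claim 2.** The event that $\mathcal R_t$ holds and (4) fails at $t$ is negligible.

*Proof.* Let $\Delta_u(\xi)=|\Pi_uM_\xi y_u|^2$. We regard $\Phi_u$ and $\Delta_u$ as positive semidefinite operators on $L_2$. They are supported on the finite dimensional span of the entries of $XX^{\mathrm T}-I$. We have
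$$\Phi_{u-1}(\xi)\le\|\Pi_uM_\xi\Pi_{u-1}\|_F^2=\Phi_u(\xi)-\Delta_u(\xi).$$

Suppose that $W_u$ is regular. By (8), $\mathrm E_u\Delta_u\succeq\frac{1-4\omega_u}{u}\Phi_u$. For unit vectors $v,y\in W_u$,
$$|\langle v,M_\xi y\rangle|=\left|\operatorname{Cov}\big(\xi,\langle v,X\rangle\langle y,X\rangle\big)\right|\le u^{2a}\|\xi\|_2 .$$
Hence $\Delta_u$ has norm at most $u^{4a}\le u^{1/20}$. Its rank is at most $u$.

Put $p_t=\prod_{u=t+1}^K\left(1-\frac{1-4\omega_u}{u}\right)$. Since $\prod_{u=t+1}^K(1-1/u)=t/K$ and $t_0$ is large, $t/K\le p_t\le2t/K$. The operators
$$\Theta_u=\mathbf 1_{\mathcal R_{u-1}}\,\frac{\mathrm E_u\Delta_u-\Delta_u}{p_{u-1}}$$
are martingale differences as $u$ decreases. On $\mathcal R_t$ we have $\Phi_{u-1}/p_{u-1}\preceq\Phi_u/p_u+\Theta_u$ for all $u>t$, and so
$$\Phi_t\preceq p_t\Big(\Phi_K+\sum_{u>t}\Theta_u\Big).$$

For $r\ge20$ we have $\|\Theta_u\|_{(r)}\le4Ku^{-9/10}$. Fact 2.5 and Markov's inequality give
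$$\Pr\Big[\Big\|\sum_{u>t}\Theta_u\Big\|>Kt^{-1/4}\Big]\le Ct^{-3r/20}.$$
As $r$ is arbitrary, this event is negligible. On the rest of $\mathcal R_t$, (A2) gives
$$\Phi_t(\xi)\le2t\left(\omega_K^2\|\xi\|_1^2+(K^{-b}+t^{-1/4})\|\xi\|_2^2\right),$$
which implies (4). □

**Claim 3.** For every $x\in\mathbf R^K$ and every fixed integer $r\ge1$,
$$\mathrm E\left[|\Pi_tx|^{2r}\mathbf 1_{\mathcal R_t}\right]\le C(t/K)^r|x|^{2r}.$$
Consequently, for fixed $k$, every fixed moment of $\mathbf 1_{\mathcal R_t}\,t^{-k/2}\,\mathrm E_t|Y_t|^k$ is bounded.

*Proof.* Suppose that $W_u$ is regular, and let $v\in W_u$ be a unit vector with $\Pi_ux=|\Pi_ux|v$. Then $|\Pi_{u-1}x|^2\le|\Pi_ux|^2(1-\beta)$, where $\beta=\langle v,\tilde y_u\rangle^2\in[0,1]$.

We have $(1-\beta)^r\le1-r\beta+r^2\beta^2$, and $\mathrm E_u\beta^2\le u^{4a-2}$ by (3). Together with (8), this gives
$$\mathrm E_u(1-\beta)^r\le1-\frac{r-C\omega_u}{u}.$$
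Iterating and using (5) proves the first statement. For the second, take $x=X_t$, which is independent of $\Pi_t$ and $\mathcal R_t$, and apply (A3) and Jensen's inequality. □

The next claim is the main step. Fix $k\ge1$. A symmetric $k$-tensor on $W_t$ is *invariant* if every orthogonal transformation of $W_t$ fixes it. Let $F_t$ be the squared distance of $\mathrm E_tY_t^{\otimes k}$ from the space of invariant tensors.

Let $\zeta_{k,t}$ be the $k$-th moment of one coordinate of a uniform point on the sphere of radius $\sqrt t$ in $\mathbf R^t$. It tends to the $k$-th standard Gaussian moment as $t\to\infty$. The orthogonal projection onto the invariant tensors is the average over the orthogonal group. Therefore, for every unit $v\in W_t$,
$$\left|\mathrm E_t\langle v,Y_t\rangle^k-\zeta_{k,t}\,t^{-k/2}\,\mathrm E_t|Y_t|^k\right|\le\sqrt{F_t}.\tag{9}$$

**Claim 4.** $\mathrm E[F_t\mathbf 1_{\mathcal R_t}]\le Ct^{(k+1)/2}K^{-1/3}$.

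*Proof.* Let $H$ be a symmetric $k$-tensor in dimension $u$ that is orthogonal to the invariant tensors. For $k\ge2$, let $\operatorname{tr}H$ be its contraction in two indices. We first show that
$$k(k-1)|\operatorname{tr}H|^2\le(k-1)(u+k-1)|H|^2.\tag{10}$$

Identify symmetric tensors with homogeneous polynomials. The self-adjoint operator $k(k-1)\operatorname{tr}^*\operatorname{tr}$ then becomes $p\mapsto|x|^2\nabla^2p$, where $\nabla^2$ is the Laplacian. Homogeneous polynomials of degree $k$ are spanned by the polynomials $|x|^{k-\ell}h$, where $h$ is homogeneous and harmonic of degree $\ell$ and $k-\ell$ is even. Each of these is an eigenvector with eigenvalue
$$k(k+u-2)-\ell(\ell+u-2).$$
The invariant tensors are those with $\ell=0$. For $\ell\ge1$ the eigenvalue is at most $(k-1)(u+k-1)$. This proves (10).

Now suppose that $W_u$ is regular, and let $H$ be the non-invariant part of $\mathrm E_uY_u^{\otimes k}$, so that $|H|^2=F_u$. The moment tensor for $W_{u-1}$ is the restriction of the one for $W_u$, and the restriction of an invariant tensor is invariant. Hence
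$$F_{u-1}\le\left\langle H,(I-y_uy_u^{\mathrm T})^{\otimes k}H\right\rangle\le\left\langle H,(I-\tilde y_u\tilde y_u^{\mathrm T})^{\otimes k}H\right\rangle .$$
Commuting operators $0\preceq T_i\preceq I$ satisfy $\prod_i(I-T_i)\preceq I-\sum_iT_i+\sum_{i<j}T_iT_j$. Writing $H(y)$ and $H(y,y)$ for contractions with $y$, we obtain
$$F_{u-1}\le F_u-k|H(\tilde y_u)|^2+\binom k2|H(\tilde y_u,\tilde y_u)|^2,$$
where the last term is absent for $k=1$.

By (8), $\mathrm E_u|H(\tilde y_u)|^2\ge(1-4\omega_u)F_u/u$. Applying (6) to each coordinate of $H(Y_u,Y_u)$ gives
$$\mathrm E_u|H(\tilde y_u,\tilde y_u)|^2\le u^{-2}\left(|\operatorname{tr}H|^2+8u\omega_u^2F_u\right).$$
With (10), these bounds yield
$$\mathrm E_uF_{u-1}\le\left(1-\frac{(k+1)/2-C\omega_u}{u}\right)F_u .$$

At the start, $F_K\le|\mathrm EX^{\otimes k}|^2=\mathrm E\langle X_1,X_2\rangle^k\le K^{k/2+o(1)}$ by (A1) and (A3). By (5), the expectation in the claim is at most $CK^{k/2+o(1)}(t/K)^{(k+1)/2}$. □

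**Claim 5.** The complement of $\mathcal R_t$ is negligible. For every fixed $k$, the event $\kappa_k(t)>t^a$ is negligible.

*Proof.* We may assume that $k$ is even. We first show that $\mathcal R_t\cap\{\kappa_k(t)>t^a\}$ is negligible. Fix $q$, and choose $\epsilon>0$ with $\epsilon(q+(k+1)/2)\le1/3$.

If $t\ge K^\epsilon$, the event is empty for large $K$, by (A1).

If $t<K^\epsilon$, Claim 4 gives $\Pr[\mathcal R_t,\ F_t>1]\le Ct^{-q}$. When $F_t\le1$, (9) gives
$$\kappa_k(t)^k\le1+Ct^{-k/2}\,\mathrm E_t|Y_t|^k .$$
By Claim 3 and Markov's inequality, the probability that $\mathcal R_t$ holds and the right side exceeds $t^{ak}$ is at most $Ct^{-q}$.

Taking $k=4$ and using Claim 2, we see that the event "$\mathcal R_t$ holds and $W_t$ is not regular" is negligible. Summing over the largest index of an irregular subspace proves the first statement. The second follows from it and the bound above. □

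**Claim 6.** The event $|Y_t|^2<t^{1-a}$ is negligible.

*Proof.* Call row $u$ *short* if $|Y_u|^2<u^{1-a}$. Fix $t\ge t_0$ and put $x=X_t$. This vector is independent of $X_{t+1},\dots,X_K$, and it is almost surely nonzero by (A3).

For $u>t$, let $v_u\in W_u$ be a unit vector with $\Pi_ux=|\Pi_ux|v_u$. Call step $u$ *good* if $W_u$ is regular, row $u$ is not short, and $\langle v_u,X_u\rangle^2\le\sqrt u$. Since $v_u$ is independent of $X_u$, the last condition fails with probability at most $\Pr[\kappa_k(u)>u^a]+u^{k(a-1/4)}$ for every $k$. This is negligible by Claim 5.

We have $|\Pi_{u-1}x|^2=|\Pi_ux|^2(1-\beta)$ with $\beta=\langle v_u,Y_u\rangle^2/|Y_u|^2$. At a good step, $\beta\le u^{a-1/2}\le1/2$. Condition also on $x$, and split according to $\mathcal B_u$. By (7),
$$\mathrm E_u[\beta\mathbf 1_{\rm good}]\le\frac1{u(1-3\omega_u)}+u^{a-1}u^{-3a}\le\frac{1+C\omega_u}{u}.$$
Since $(1-\beta)^{-r}\le1+r\beta+C\beta^2$ for $\beta\le1/2$, it follows that
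$$\mathrm E_u\left[(1-\beta)^{-r}\mathbf 1_{\rm good}\right]\le1+\frac{r+C\omega_u}{u}.$$

Let $\mathcal G_t$ be the event that all steps $u>t$ are good. By (5) and (A3),
$$\mathrm E\left[|Y_t|^{-2r};\ \mathcal G_t\right]\le C(K/t)^r\,\mathrm E|x|^{-2r}\le Ct^{-r}.$$
Thus $\Pr[\mathcal G_t,\ \text{row }t\text{ is short}]\le Ct^{-ar}$ for every $r$.

By Claim 5 and the bound on the last condition above, the event that $t$ is the largest index of a short row is therefore negligible. Summing over this index proves the claim. □

For fixed $s$, choose an orthonormal basis of $W_s$ as a measurable function of $X_{s+1},\dots,X_K$. Let $B_s$ be the $(s+m)\times s$ matrix whose rows are the coordinates of $\Pi_sX_i$ for $i=1,\dots,s,K+1,\dots,L$.

**Claim 7.** For fixed $s$, $B_s$ converges in law to a matrix of independent standard Gaussians.

*Proof.* Let $t=\lceil\ln K\rceil$ and fix $k$. By Claims 4 and 5, $F_t\to0$ in probability. When $W_t$ is regular, (7) and Cauchy–Schwarz give
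$$\left|t^{-k/2}\,\mathrm E_t|Y_t|^k-1\right|\le C\omega_t+Ct^{-b/4}\left(1+t^{-k}\,\mathrm E_t|Y_t|^{2k}\right)^{1/2}.$$
This tends to zero in probability by Claims 3 and 5. By (9), $\mathrm E_t\langle v,Y_t\rangle^k$ tends in probability to the $k$-th Gaussian moment, uniformly over unit $v\in W_t$.

For large $K$ we have $W_s\subseteq W_t$. Given $X_{s+1},\dots,X_K$, the rows of $B_s$ are independent and identically distributed. We have just shown that all conditional moments of any fixed linear function of a row converge in probability to Gaussian moments.

Apply the method of moments along almost surely convergent subsequences. It shows that the conditional characteristic function of a row converges in probability to the Gaussian one at each point. Multiplying over the rows and taking expectations proves the claim. □

Let $A_1$ consist of the first $K$ rows of $A$, and $A_2$ of the remaining $m$ rows. The matrix $A_1$ is invertible if $Y_t\ne0$ for all $t>s$ and the top $s\times s$ block of $B_s$ is invertible. By Claims 6 and 7, this has probability at least $1-C/s-o(1)$ for every fixed $s$. So $A_1$ is invertible with probability $1-o(1)$, which proves the rank statement.

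Let $c_1,\dots,c_K$ be the columns of $A_1^{-1}$, taken to be zero if $A_1$ is singular. Put
$$z_i=(c_i,\ A_2c_i)\in\mathbf R^{K+m}.$$
Permuting the rows of $A_1$ permutes the $z_i$, so these vectors are exchangeable.

**Claim 8.** The average $V=\frac1K\sum_i|z_i|^4$ is bounded in probability.

*Proof.* Let $R_t$ be the maximum of $1$ and the numbers $|z_i|$ with $i\le\min(t,K)$. When $A_1$ is invertible, the identity $y_t=A_1^{-1}A_1y_t$ reads
$$|Y_t|\,c_t=y_t-\sum_{i<t}\langle X_i,y_t\rangle c_i .$$
Hence
$$|Y_t|\,|z_t|\le1+|A_2y_t|+R_{t-1}\sum_{i<t}|\langle X_i,y_t\rangle| .$$

The rows with $i<t$ or $i>K$ are independent of $y_t\in W_t$. By Claims 5 and 6, outside a negligible event they all satisfy $|\langle X_i,y_t\rangle|\le t$, and $|Y_t|\ge1$. Then $|z_t|\le1+mt+t^2R_{t-1}$. Apply this at $t+1$ and use exchangeability. For all $i$ and $t$ we get
$$\Pr\left[|z_i|>t^3R_t\right]\le Ct^{-49}.\tag{11}$$
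For $i\le t$ this event is empty.

Fix an integer $\tau\ge2$ and let $\tau_j=\tau^{2^j}$ for $j\ge0$. Use (11) with $t=\tau_j$ for all $j$ and all $i\le\tau_{j+1}$. With probability at least $1-C/\tau$ we obtain $R_{\tau_{j+1}}\le\tau_j^3R_{\tau_j}$ for all $j$. On this event $R_{\tau_j}\le\tau_j^3R_\tau$, by induction.

Let $T_i$ be the least $\tau_j$ with $|z_i|\le\tau_j^3R_{\tau_j}$. On the same event $|z_i|\le T_i^6R_\tau$, so
$$V\le R_\tau^4\cdot\frac1K\sum_iT_i^{24}.$$
By (11),
$$\mathrm E\,T_i^{24}\le\tau^{24}+C\sum_j\tau_{j+1}^{24}\,\tau_j^{-49}\le\tau^{24}+C.$$

It remains to bound $R_\tau$. For $i\le\tau$ we have $c_i\in W_\tau$, and the coordinates of $c_i$ form a column of the inverse of the top block of $B_\tau$. The vector $A_2c_i$ is the bottom block of $B_\tau$ applied to that column. So $R_\tau$ is bounded in probability by Claim 7. Since $\tau$ is arbitrary, the claim follows. □

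**Completion of the proof of Theorem 3.2.** Let $\Sigma_s=\frac1s\sum_{i\le s}z_iz_i^{\mathrm T}$, with blocks $\Sigma_s^{jl}$ corresponding to $\mathbf R^K\oplus\mathbf R^m$. By exchangeability, $\Sigma_s$ may be viewed as the mean of a random sample of $s$ of the $K$ matrices $z_iz_i^{\mathrm T}$. Chebyshev's inequality for sampling without replacement gives, for all $R,\epsilon>0$,
$$\Pr\left[\|\Sigma_s-\Sigma_K\|_F^2+\big(\operatorname{tr}(\Sigma_s^{11}-\Sigma_K^{11})\big)^2>\epsilon\right]\le\Pr[V>R]+\frac{2R}{s\epsilon}.\tag{12}$$

Put
$$N_s=\Sigma_s^{11}-\Sigma_s^{12}\left(\Sigma_s^{22}+I/s\right)^{-1}\Sigma_s^{21},\tag{13}$$
where the second term is absent if $m=0$. Suppose that $A_1$ is invertible. By the Woodbury identity, $N_K=N(A)$, and $N_s$ is $N(B_s)$ acting on $W_s$.

We check that (13) is stable uniformly in $s$. First, $\|\Sigma_K\|\le\sqrt V$. Second, by Claim 7,
$$\Sigma_s^{22}\Rightarrow s^{-1}G_2(G_1^{\mathrm T}G_1)^{-1}G_2^{\mathrm T},$$
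where $G_1$ and $G_2$ are independent Gaussian matrices of sizes $s\times s$ and $m\times s$. By Fact 2.4(b), given $G_2$, the inverse of this limit is Wishart with $m$ degrees of freedom and scale $(G_2G_2^{\mathrm T}/s)^{-1}$. It is therefore bounded in probability as $s\to\infty$.

When $\|\Sigma_K\|$ and $\|(\Sigma_s^{22})^{-1}\|$ are bounded and $\|\Sigma_s-\Sigma_K\|_F$ is small, the second terms of (13) for $s$ and for $K$ differ by $O(\|\Sigma_s-\Sigma_K\|_F+1/s)$ in norm. Their difference has rank at most $2m$, so the same bound holds for its trace and its Frobenius norm. Thus (12), Claim 8 and the Hoffman–Wielandt inequality give
$$\lim_{s\to\infty}\limsup_{K\to\infty}\Pr\left[\|\Lambda(A)-\Lambda(B_s)\|>\epsilon\right]=0\qquad\text{for all }\epsilon>0.$$

Let $\nu_{m,s}$ be the law of $\Lambda$ for an $(s+m)\times s$ Gaussian matrix, and let $\pi$ be the Prokhorov metric. By Claim 7,
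$$\lim_{s\to\infty}\limsup_{K\to\infty}\pi\big(\text{law of }\Lambda(A),\ \nu_{m,s}\big)=0.\tag{14}$$
Applied to Gaussian rows, (14) says that $(\nu_{m,s})_s$ is a Cauchy sequence. Since $\mathbf R\times\ell^2$ is complete and separable, it has a limit $\nu_m$. Applied to general rows, (14) now gives $\Lambda(A)\Rightarrow\nu_m$. □

**Corollary 3.3.** Suppose that the vector (1) satisfies (A1)–(A3) as $n\to\infty$. Then $\tilde Q$ is invertible with probability $1-o(1)$, and the following hold.

(a) Any fixed number of the smallest eigenvalues of $KL\,Q^{-1}\tilde Q$ have the same joint limit law as those of $KG^{\mathrm T}G$, where $G$ is an $L\times K$ Gaussian matrix. For $m=0$ and $x\ge0$,
$$\Pr\left[K^2\lambda_{\min}(Q^{-1}\tilde Q)\le x\right]\to1-e^{-x/2-\sqrt x}.$$

(b) If the labels are the values of some $g\in\mathcal P$ plus independent standard Gaussian noise, then $\|\tilde g-g\|_D^2/K\Rightarrow1/\chi^2_{m+1}$. Here $\chi^2_{m+1}$ is a chi-square variable with $m+1$ degrees of freedom.

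(c) For every $\delta>0$ there is a constant $C_\delta$ such that, for large $n$ and every target $f$ with noiseless labels, with probability at least $1-\delta$,
$$\|f-\tilde g\|_D^2\le C_\delta K^2\min_{g\in\mathcal P}\|f-g\|_D^2 .$$

*Proof.* Part (a) follows from Theorem 3.2, (2) and Fact 2.4(a).

For (b), write
$$\sum_j\lambda_j\gamma_j^2=\operatorname{tr}N(A)+\sum_j\lambda_j(\gamma_j^2-1).$$
The right side is a continuous function of $\Lambda(A)$ with values in $L_2$. By Lemma 3.1, the limit law is therefore the same as for Gaussian rows. For those it is the limit of $\gamma^{\mathrm T}(G^{\mathrm T}G)^{-1}\gamma/K$, with $\gamma$ an independent standard Gaussian vector in $\mathbf R^K$. By Fact 2.4(b) with $j=1$, this has the law of $|\gamma|^2/(K\chi^2_{m+1})$.

For (c), apply Lemma 3.1 to the minimizer $g$. Then $\mathrm E|e|^2=L\|f-g\|_D^2$, and $\lambda_1$ is bounded in probability. □

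### 3.3 Conditions on the distribution

The first class consists of distributions with few small probabilities, as in [2], together with an upper bound on the probabilities.

**Theorem 3.4.** Let $1\le d\le n^{1/12}$, let $\eta<1$ be a constant, and let $\mu=n^{-o(1)}$. Suppose that $2^nD(x)\le1/\mu$ for all $x$, and that
$$|\{x:\ 2^nD(x)<\mu\}|\le2^{\eta n}.$$
Then the conclusions of Corollary 3.3 hold. Moreover, part (a) also holds with $\tilde Q$ in place of $Q^{-1}\tilde Q$.

The proof rests on a bound for the off-diagonal part of a Fourier coefficient matrix. For a function $g$, put
$$Q[g]=\mathrm E_U[g\chi\chi^{\mathrm T}]=\big(\hat g(S\triangle T)\big)_{|S|,|T|\le d}.$$
Let $\rho=2\sqrt{d/n}\le2n^{-11/24}$.

**Lemma 3.5.** For $\rho\le\theta\le1$, with the norm on the right taken under $U$,
$$\|Q[g]-\hat g(\emptyset)I\|_F^2\le2K\,\frac\rho\theta\,\|g\|_{1+\theta}^2 .$$

*Proof.* If $S\triangle T=J$, then $S$ or $T$ contains at least half of $J$. A uniformly random set of size at most $d$ contains $j$ given elements with probability at most $(d/n)^j$. So the number of pairs $(S,T)$ with $S\triangle T=J$ is at most
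$$2K\cdot2^{|J|}(d/n)^{|J|/2}=2K\rho^{|J|}.$$
For $J\ne\emptyset$ we have $\rho^{|J|}\le(\rho/\theta)\theta^{|J|}$. Now apply Fact 2.3. □

*Proof of Theorem 3.4.* Let $h=2^nD$, so that $Q=Q[h]$. Note that $n^{11d/12}\le K\le(n+1)^d$.

Every $g\in\mathcal P$ satisfies $g(x)^2\le K\|g\|_U^2$. As in [2, Lemma 3.7], it follows that $\lambda_{\min}(Q)\ge\mu(1-K2^{-(1-\eta)n})$. Hence, for large $n$,
$$(\mu/2)I\preceq Q\preceq\mu^{-1}I.\tag{15}$$

*Condition (A1).* By Fact 2.3 and (15), $\|\langle v,X\rangle\|_k\le2\mu^{-1}k^{d/2}=K^{o(1)}$ for unit $v$ and fixed $k\ge2$.

*Condition (A2).* Put $g=h\cdot(\xi-\mathrm E_D\xi)$. Then $\hat g(\emptyset)=0$ and $M_\xi=Q^{-1/2}Q[g]Q^{-1/2}$. The $L_p(U)$ norm of $g$ is at most $2\mu^{-1}\|\xi\|_p$, where norms of $\xi$ are taken under $D$. Lemma 3.5 and (15) give
$$\|M_\xi\|_F^2\le32K\mu^{-4}\,\frac\rho\theta\,\|\xi\|_{1+\theta}^2 .\tag{16}$$
Take $\theta=1/\ln K$. By Hölder's inequality with $\vartheta=2\theta/(1+\theta)$,
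$$\|\xi\|_{1+\theta}\le\|\xi\|_1^{1-\vartheta}\|\xi\|_2^{\vartheta}\le e^2\max\left(\|\xi\|_1,\ \|\xi\|_2/K\right).$$
Since $\mu^{-4}\rho\ln^5K\le n^{-1/24+o(1)}$, condition (A2) follows.

*Condition (A3).* We have $\mathrm E[\xi(|X|^2-K)]=\operatorname{tr}M_\xi\le\sqrt K\|M_\xi\|_F$. Use (16) with $\theta=1/(k-1)$. By duality, for each fixed $k\ge2$ and large $n$,
$$\big\||X|^2/K-1\big\|_k\le n^{-1/5}.$$
This bounds the positive moments and gives $\Pr[|X|^2<K/2]\le4n^{-2/5}$. By (15) we always have $|X|^2\ge\mu K$, so the negative moments are bounded too.

Thus Corollary 3.3 applies.

*The matrix $\tilde Q$ itself.* Write $N=N(A)$. By (2), $(KL\tilde Q)^{-1}$ has the same eigenvalues as $N^{1/2}Q^{-1}N^{1/2}$. Let $E$ be the matrix absolute value of $Q^{-1}-I$. The trace norm of $N^{1/2}Q^{-1}N^{1/2}-N$ is at most $\operatorname{tr}(NE)$. So it suffices to show that $\operatorname{tr}(NE)\to0$ in probability.

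By (15), $\|E\|\le2/\mu$. By Lemma 3.5 with $g=h$ and $\theta=1$,
$$\operatorname{tr}E\le\sqrt K\,\|Q^{-1}\|\,\|Q-I\|_F\le Kn^{-1/5}.$$
Let $\alpha_i=c_i^{\mathrm T}Ec_i/|c_i|^2$, taken to be zero if $A_1$ is singular. Since $c_1\in W_t$, we have $\alpha_1\le\operatorname{tr}(\Pi_tE)$ for every $t\ge1$.

Take $t=\lceil n^{1/10}\rceil$. Apply Claim 3 with $r=1$ to the eigenvectors of $E$, and use Claim 5. This gives
$$\mathrm E\,\alpha_1\le Ctn^{-1/5}+\frac{C}{\mu t}\le n^{-1/11}.$$
Hence $\mathrm E\,\alpha_i^2\le2\mu^{-1}n^{-1/11}\to0$ for every $i$. When $A_1$ is invertible, $N\preceq\frac1K\sum_ic_ic_i^{\mathrm T}$, and so
$$\operatorname{tr}(NE)\le\frac1K\sum_i|c_i|^2\alpha_i\le\sqrt V\,\Big(\frac1K\sum_i\alpha_i^2\Big)^{1/2}.$$
This tends to zero in probability by Claim 8. □

In the second class, almost all instances may have probability exponentially smaller than $2^{-n}$. Let $\partial_ig=(g(x^{i\to+1})-g(x^{i\to-1}))/2$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped.

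**Theorem 3.6.** Let $d\ge1$, $\Delta$, $\sigma>0$ and $C_0$ be constants. Suppose that $D$ satisfies the following conditions.

(i) Given all the other bits, each bit takes each value with probability at least $\sigma$.

(ii) This conditional probability depends only on the neighbors of the bit in a graph of maximum degree $\Delta$.

(iii) Every function $g$ satisfies the Poincaré inequality $\operatorname{Var}_D(g)\le C_0\sum_i\|\partial_ig\|_D^2$.

Then the conclusions of Corollary 3.3 hold.

These conditions hold for product distributions whose marginals are bounded away from $0$ and $1$. By [14], they also hold for ferromagnetic Ising models with bounded fields at a fixed inverse temperature $\beta$ with $(\Delta-1)\tanh\beta<1$.

The proof needs two lemmas. In both, expectations are under $D$, and constants may depend on the degree and on $\Delta,\sigma,C_0$. By (i), $D$ has full support, and every $F\ge0$ satisfies
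$$\mathrm E\,F(x^{\oplus i})\le\sigma^{-1}\mathrm E\,F(x).\tag{17}$$

**Lemma 3.7.** For fixed $j$ and $k$, every polynomial $p$ of degree at most $j$ satisfies
$$\sum_i\|\partial_ip\|_2^2\le C\|p\|_2^2\qquad\text{and}\qquad\|p\|_k\le C\|p\|_2 .$$

*Proof.* Split the vertices into $\Delta+1$ independent sets. Given the bits outside one such set $J$, the bits in $J$ are independent, each with variance at least $2\sigma$. Expanding $p$ in the orthonormal product basis of this conditional law gives
$$2\sigma\sum_{i\in J}\|\partial_ip\|_2^2\le j\|p\|_2^2 .$$
Summing over the sets proves the first inequality. It extends coordinatewise to vector-valued $p$.

We next prove $\|p\|_4\le C\|p\|_2$ for vector-valued $p$, by induction on $j$, with $C$ independent of the target dimension. The case $j=0$ is trivial. We have
$$\partial_i|p|^2=\langle\partial_ip,\ p(x)+p(x^{\oplus i})\rangle,$$
and $\partial_ip$ does not depend on $x_i$. The polynomial $\nabla p=(\partial_ip)_i$ has degree at most $j-1$. By (iii), (17), the induction hypothesis and the first inequality,
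$$\|p\|_4^4-\|p\|_2^4\le C\,\mathrm E\left[|p|^2|\nabla p|^2\right]\le C\|p\|_4^2\|\nabla p\|_4^2\le C\|p\|_4^2\|p\|_2^2 .$$
This gives $\|p\|_4\le C\|p\|_2$. For scalar $p$, applying this bound to $p^2,p^4,\dots$ gives every fixed $k$. □

For $j\ge0$, let $X^{(j)}$ be the vector (1) for degree $j$. Its dimension is $\Theta(n^j)$. Put
$$v_j=n^{-2j}\sup_{\|H\|\le1}\operatorname{Var}\left(\langle X^{(j)},HX^{(j)}\rangle\right).$$

**Lemma 3.8.** For fixed $j\ge1$, $\ v_j\le Cn^{-2^{1-j}}$.

*Proof.* Since $v_0=0$, it suffices to show that $v_j\le C(n^{-2}+v_{j-1})^{1/2}$.

Write $X=X^{(j)}$ and $X'=X^{(j-1)}$. There are constant matrices $T_i$ with $\partial_iX=T_iX'$. The first inequality of Lemma 3.7 says that $\sum_iT_iT_i^{\mathrm T}\preceq CI$. Hence $\|\sum_iw_iT_i\|\le C$ for every unit $w\in\mathbf R^n$.

Let $\Gamma(x)$ be the $n\times n$ matrix with entries
$$\Gamma_{il}=\langle\partial_iX,\partial_lX\rangle=\langle X',T_i^{\mathrm T}T_lX'\rangle .$$
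For unit $w$, the matrix $\sum_iw_iT_i$ has $O(n^{j-1})$ columns, so
$$w^{\mathrm T}(\mathrm E\,\Gamma)w=\Big\|\sum_iw_iT_i\Big\|_F^2\le Cn^{j-1}.$$
Each entry of $\Gamma$ has variance at most $Cv_{j-1}n^{2j-2}$. Therefore
$$\mathrm E\|\Gamma\|^2\le2\|\mathrm E\,\Gamma\|^2+2\,\mathrm E\|\Gamma-\mathrm E\,\Gamma\|_F^2\le Cn^{2j}(n^{-2}+v_{j-1}).$$

In the definition of $v_j$ we may take $H$ symmetric. Then
$$\partial_i\langle X,HX\rangle=\langle\partial_iX,\ HX(x)+HX(x^{\oplus i})\rangle .$$
By (iii) and (17),
$$\operatorname{Var}\langle X,HX\rangle\le C\,\mathrm E\sum_i\langle\partial_iX,HX\rangle^2\le C\,\mathrm E\left[\|\Gamma\|\,|X|^2\right].$$
Lemma 3.7 gives $\mathrm E|X|^4\le Cn^{2j}$, and Cauchy–Schwarz finishes the proof. □

*Proof of Theorem 3.6.* Lemma 3.7 gives (A1). With Minkowski's inequality, it also gives (A3) for $r>0$.

For (A2), Lemma 3.7 gives $\|M_\xi\|\le C\|\xi\|_2$. Hence
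$$\|M_\xi\|_F^2=\operatorname{Cov}\left(\xi,\ X^{\mathrm T}M_\xi X\right)\le\|\xi\|_2\,n^d\sqrt{v_d}\,\|M_\xi\|\le CK\sqrt{v_d}\,\|\xi\|_2^2 .$$
By Lemma 3.8, this implies (A2) with a constant $b>0$ depending on $d$.

It remains to prove (A3) for $r<0$. Fix a point $x$ and let $\ell(y)=\sum_ix_i(y_i-\mathrm E\,y_i)$. Then $\ell(x)\ge2\sigma n$ by (i), and $\|\ell\|_2^2\le C_0n$ by (iii). Lemma 3.7 gives $\|\ell^d\|_2^2\le Cn^d$. Since $\ell^d\in\mathcal P$, Cauchy–Schwarz gives
$$|X(x)|^2\ge\frac{\ell(x)^{2d}}{\|\ell^d\|_2^2}=\Omega(n^d)=\Omega(K).$$
This holds for every $x$, so Corollary 3.3 applies. □

## 4 Conclusions

We determined the limit law of the smallest eigenvalues of the normalized empirical Fourier matrix when the number of examples exceeds the number of monomials by a constant. We also determined the limit law of the least squares error under Gaussian label noise. Both laws are those of a Gaussian matrix. They hold for degree up to $n^{1/12}$ under the density conditions of Theorem 3.4, and for fixed degree under the Markov random fields of Theorem 3.6.

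We have not optimized the exponent $1/12$, and we do not know the largest degree for which these laws hold. We also leave open the rate of convergence, the range $1\ll L-K\ll K$, and growing degree under Markov random fields.
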